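# Learning Paths Under Uncertain Returns to Scale: A Short Proof and a Correction of the Limit Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Nasini, Nessah and Wigniolle (2025) for firms that estimate their returns to scale from their whole production history. That theorem treats inputs as deterministic and gives, in five cases, the limit of a formula for the expected belief. We obtain all five limits from one continuity argument, after restoring two absolute values. The formula, however, describes a single shock repeated at every date. Under the independent shocks of the model, two cases remain true, three are false, and the same argument gives the correct limits. We also determine when the companion result on short-memory learning holds, for deterministic inputs that have a limit. Finally, if the labor available to firms tends to infinity, both methods learn the true parameter in mean square, without any approximation.

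**Keywords:** Learning dynamics, Returns to scale, Maximum a-posteriori estimation

**JEL codes:** D51, D83, C11, C13

## 1 Introduction

A firm that does not know its technology must infer it from data that its own decisions generate. Whether this process ends at the truth is a basic question in the economics of learning.

Two lines of work address it. The first studies adaptive agents in equilibrium (Marcet and Sargent, 1989; Evans and Honkapohja, 2001). Recently, Kaji, Kandori and Yamamoto (2026) have shown how learning can fail when an intercept and a slope are both unknown. The second studies least squares with regressors that depend on past observations (Christopeit and Helmes, 1980; Lai and Wei, 1982). Christopeit and Massmann (2019) connect the two lines and contrast constant with decreasing gains.

Our starting point is Nasini, Nessah and Wigniolle (2025), henceforth NNW. In their multi-sector economy, each firm computes a maximum a-posteriori (MAP) estimate of its returns to scale. It uses either its whole history (path-dependent learning) or only its last estimate and last output (path-independent learning). We take their main theorem to be Proposition 6, the five-case convergence result for the first method. Their Proposition 12 is its counterpart for the second.

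The only proof of Proposition 6 that we know of is the original one. It computes Gaussian moments separately for two signs, and then analyzes the resulting expression case by case. The estimator, however, is the positive part of a Gaussian variable, so its mean is a Lipschitz function of a location and a scale. It therefore suffices to find the limits of two fractions. The Gaussian representation is already in NNW, who also use continuity in one subcase. The simplification is to work in location and scale, where one argument covers all cases.

The paper makes three contributions. First, we prove the five limits of NNW's formula for every deterministic input sequence, with two absolute values restored (Proposition 1). The proof uses only the elementary Lemma 1.

Second, we separate that formula from the expectation that it is meant to represent. **As statements about the MAP estimator under independent shocks, NNW's Propositions 6 and 12 are false in general, so they cannot be proved in full in that reading.** For deterministic inputs, we give counterexamples and prove corrected statements (Propositions 2 and 3). When labor is constant and different from one, long memory is consistent and short memory is not, which reverses the ranking reported by NNW.

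Third, we drop the assumption of deterministic inputs. Long memory learns almost surely on the event that the sum of squared log-inputs diverges. Both methods learn in mean square when the labor available to firms tends to infinity (Propositions 4 and 5). This part applies a classical martingale argument and is not needed for the first two.

Section 2 recalls the model and Section 3 the learning rules. Sections 4 and 5 treat the two methods, Section 6 allows for endogenous inputs, and Section 7 concludes. Appendix A contains the proofs, none of which invokes a result of NNW.

## 2 The model

**The producers.** Sector $i\in\{1,\dots,n\}$ turns labor $l_i(t)$ into output
$$x_i(t)=\eta_i(t)\,l_i(t)^{\zeta_i^*},\qquad 0<\underline\zeta\le\zeta_i^*\le\overline\zeta<1 .$$
The log-shocks $\varepsilon_i(t)=\log\eta_i(t)-m_i$ are independent with law $N(0,\sigma_i^2)$, where $\sigma_i>0$. The firm knows $m_i$ and $\sigma_i$, but not $\zeta_i^*$. It hires before the shock is drawn, acting on the point $\hat\zeta_i(t)\in[\underline\zeta,\overline\zeta]$ closest to its current estimate.

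**Market clearing.** Inverse demand is $p_i=x_i^{\alpha-1}$, with $0<\alpha<1$. The labor available to the $n$ sectors is a deterministic quantity $d(t)=\delta(t)-l_0(t)>0$, namely the population less employment in the numeraire sector. Put $K_i=\mathbb E[\eta_i(t)^\alpha]$. The firm's first-order condition, evaluated at the price it anticipates, and the clearing of the labor market read
$$w(t)=K_i\,\hat\zeta_i(t)\,l_i(t)^{\alpha\hat\zeta_i(t)-1},\qquad \sum_{i=1}^n l_i(t)=d(t).\tag{1}$$
Each labor demand falls continuously from $+\infty$ to $0$ as the wage $w(t)$ rises. Hence (1) has a unique solution, which is determined by the shocks before date $t$.

## 3 The learning paths

We fix a firm and omit its index. Write $z_t=\log l(t)$ and
$$s_t=\log x(t)-m=\zeta^*z_t+\varepsilon_t .$$
Let $\zeta_t$ be the estimate after $t$ observations, which NNW denote by $\zeta_i(t+1)$. As in NNW, the prior is a Gaussian restricted to $[0,\infty)$, with location equal to the initial estimate $\zeta_0\ge0$ and scale $\tau>0$. Set
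$$\gamma=\frac{\tau^2}{\sigma^2},\qquad S_t=\sum_{h=1}^t z_h,\qquad Q_t=\sum_{h=1}^t z_h^2,\qquad D_t=1+\gamma Q_t .$$
A subscript $\infty$ denotes a limit as $t\to\infty$.

The path-dependent MAP estimate minimizes $(\zeta-\zeta_0)^2+\gamma\sum_{h\le t}(s_h-\zeta z_h)^2$ over $\zeta\ge0$. It is thus the positive part of the unconstrained minimizer:
$$\zeta_t=\Big(v_t+\frac{\gamma}{D_t}\sum_{h=1}^t z_h\varepsilon_h\Big)^+,\qquad v_t=\frac{\zeta_0+\gamma\zeta^*Q_t}{D_t}=\zeta^*+\frac{\zeta_0-\zeta^*}{D_t}.\tag{2}$$
The path-independent estimate minimizes $(\zeta-\zeta_{t-1})^2+\gamma(s_t-\zeta z_t)^2$ over $\zeta\ge0$, which gives
$$\zeta_t=\big(\zeta^*+a_t(\zeta_{t-1}-\zeta^*)+\gamma a_tz_t\varepsilon_t\big)^+,\qquad a_t=\frac1{1+\gamma z_t^2}.\tag{3}$$

NNW study limits under a mean-field approximation, which makes the inputs non-random. We adopt this setting in Sections 4 and 5.

**Assumption 1.** *The sequence $\{z_t\}_t$ is deterministic.*

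When $n=1$, equation (1) gives $l(t)=d(t)$. Assumption 1 then holds exactly, and every real sequence $\{z_t\}_t$ occurs in some equilibrium.

Let $\xi$ be a standard Gaussian variable with distribution function $F$ and density $f$. For finite $v,\varphi\ge0$, define
$$H(v,\varphi)=\mathbb E[(v+\varphi\xi)^+],\qquad H(v,\infty)=+\infty .$$

**Lemma 1 (Location and scale).**

*(a) If $v_t\to v\in[0,\infty)$ and $\varphi_t\to\varphi\in[0,\infty]$ through nonnegative values, then $H(v_t,\varphi_t)\to H(v,\varphi)$.*

*(b) We have $H(v,0)=v$. For $0<\varphi<\infty$,*
$$H(v,\varphi)=vF(v/\varphi)+\varphi f(v/\varphi)>v .$$

The identity in (b) is the familiar mean of a censored Gaussian variable (Tobin, 1958).

## 4 Path-dependent (non-Markovian) learning

The expression that NNW give for the expected belief (their Proposition 4) is, up to a shift of the time index,
$$\mathcal E_t=v_tF(r_t)+\varphi_tf(r_t),\qquad \varphi_t=\frac{\gamma\sigma|S_t|}{D_t},\qquad r_t=\frac{v_t}{\varphi_t}=\frac{\zeta_0+\gamma\zeta^*Q_t}{\gamma\sigma|S_t|},\tag{4}$$
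with $\mathcal E_t=v_t$ when $S_t=0$. Their Proposition 6 computes the limit of this sequence.

**Proposition 1 (The five limits).** *Under Assumption 1, the sequence (4) behaves as follows.*

1. *If $|S_t|\to\infty$, $Q_t\to\infty$ and $r_t\to L<\infty$, then*
$$\mathcal E_t\to\zeta^*\big(1-F(-L)\big)+\sigma f(-L)\lim_{t\to\infty}\frac{|S_t|}{Q_t}.$$
*The last limit exists, and is $+\infty$ when $L=0$.*

2. *Suppose that $S_t\to L_1$ and $Q_t\to L_2$, both finite. If $L_1\ne0$, then*
$$\mathcal E_t\to\frac{(\zeta_0+\gamma\zeta^*L_2)F(r_\infty)+\gamma\sigma|L_1|f(r_\infty)}{1+\gamma L_2}.$$
*If $L_1=0$, then $\mathcal E_t\to(\zeta_0+\gamma\zeta^*L_2)/(1+\gamma L_2)$.*

3. *If $S_t$ has a finite limit and $Q_t\to\infty$, then $\mathcal E_t\to\zeta^*$.*

4. *If $|S_t|\to\infty$ and $Q_t\to L_2<\infty$, then $\mathcal E_t\to+\infty$.*

5. *If $|S_t|$, $Q_t$ and $r_t$ all tend to $+\infty$, then $\mathcal E_t\to\zeta^*$.*

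NNW's statement has $S_t$ in place of $|S_t|$ in the ratio $r_t$, and $L_1$ in place of $|L_1|$. The two versions agree for positive sums. For negative sums the absolute values are needed, because (4) is unchanged when every $z_h$ changes sign.

### 4.1 Limit properties under independent shocks

Formula (4) gives the sum $\sum_{h\le t}z_h\varepsilon_h$ the standard deviation $\sigma|S_t|$. This is correct when $\varepsilon_1=\varepsilon_2=\cdots$, and in that case $\mathcal E_t$ is exactly the mean of (2). For independent shocks the standard deviation is $\sigma\sqrt{Q_t}$, the value that NNW themselves use in their appendix on the rule of thumb. With this scale, only two cases remain.

**Proposition 2 (Convergence of the expectation, path-dependent).** *Let Assumption 1 hold and put $\psi_t=\gamma\sigma\sqrt{Q_t}/D_t$. With independent shocks, the estimator (2) satisfies*
$$\lim_{t\to\infty}\mathbb E[\zeta_t]=\begin{cases}\zeta^*&\text{if }Q_\infty=\infty,\\ H(v_\infty,\psi_\infty)<\infty&\text{if }Q_\infty<\infty.\end{cases}$$
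*In the first case, $\zeta_t\to\zeta^*$ in mean square.*

Cases 3 and 5, in which NNW conclude that the firm learns, therefore hold for the true expectation, and their conditions on $S_t$ and $r_t$ can be dropped. Each of the other cases fails.

**Example 1.** Take $n=1$, so that no approximation is involved.

- If $z_t=1$ for all $t$, case 1 applies and $\mathcal E_t\to H(\zeta^*,\sigma)>\zeta^*$. However, $\mathbb E[\zeta_t]\to\zeta^*$.
- If $\{z_t\}_t=(1,-1,0,0,\dots)$, case 2 applies and $\mathcal E_t\to v_\infty$. However, $\mathbb E[\zeta_t]\to H(v_\infty,\psi_\infty)>v_\infty$.
- If $z_t=1/t$, case 4 applies and $\mathcal E_t\to+\infty$. However, $\mathbb E[\zeta_t]$ has a finite limit.

## 5 Path-independent (Markovian) learning

Let $Y_t$ follow (3) without the positive part, starting from $Y_0=\zeta_0$. This is the normalized least-mean-squares filter (Nagumo and Noda, 1967; see Toulis and Airoldi, 2017). For constant inputs, (3) itself is a reflected autoregression of the kind studied by Boxma, Mandjes and Reed (2016). Define
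$$P_t=\prod_{h=1}^t(1+\gamma z_h^2),\qquad V_t=\zeta^*+\frac{\zeta_0-\zeta^*}{P_t}.$$
NNW's Proposition 12 asserts that the expected belief converges to $V_\infty$, which equals $\zeta^*$ unless $l(t)\to1$.

**Proposition 3 (Convergence of the expectation, path-independent).** *Let Assumption 1 hold and let $\zeta_t$ follow (3), with independent shocks.*

1. *We have $\mathbb E[Y_t]=V_t$. This sequence converges, and $V_\infty=\zeta^*$ whenever $l(t)$ does not tend to $1$.*
2. *If $|z_t|\to\infty$, then $\zeta_t\to\zeta^*$ in mean square.*
3. *If $\{z_t\}_t$ is bounded and not identically zero, then $\liminf_t\mathbb E[\zeta_t]>V_\infty$.*

Thus NNW's limit is always correct for the untruncated filter. For the MAP estimator, suppose that $l(t)$ has a limit in $[0,\infty]$. Then their conclusion holds exactly when this limit is $0$ or $\infty$, or when $l(t)=1$ at all dates, so that the belief never moves.

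The product formula in part 1 is the last step of NNW's proof. They reach it by replacing the Gaussian factors $F$ and $f$ with $1$ and $0$, which discards the effect of truncation.

**Example 2.** Take $n=1$, $l(t)=e$, $\sigma=\tau=1$ and $\zeta_0=\zeta^*=1/2$. Then $Y_t$ has mean $1/2$, and its variance tends to $1/3$. Since $\zeta_t\ge Y_t^+$,
$$\liminf_{t\to\infty}\mathbb E[\zeta_t]\ge H\big(1/2,\,1/\sqrt3\big)>0.56 .$$
Replacing the previous belief by its mean, as NNW do at the start of their proof, does not remove the bias. It gives the recursion $\mu_t=H(\mu_{t-1}/2+1/4,\,1/2)$, which cannot converge to $1/2$ because $H(1/2,1/2)>1/2$.

These results clarify the comparison between the two methods. With all log-shocks set to zero, the estimates are $v_t$ and $V_t$. Since $P_t\ge D_t$, short memory is then at least as accurate along a given input path. With shocks, the order is reversed for every bounded deterministic sequence $\{z_t\}_t$ with $Q_\infty=\infty$. Long memory converges in mean square, whereas short memory keeps an upward bias.

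## 6 Extension to endogenous feedback

We now drop Assumption 1. Inputs solve (1), and shocks are independent. The next result is a form of the classical consistency of scalar least squares (see Lai and Wei, 1982). Its proof is a supermartingale argument in the manner of Robbins and Siegmund (1971).

**Proposition 4 (Equilibrium learning, path-dependent).** *The estimator (2) converges to $\zeta^*$ almost surely on the event $\{Q_\infty=\infty\}$. Moreover, for every $t$,*
$$\mathbb E\big[\sqrt{D_t}\,(\zeta_t-\zeta^*)^2\big]\le(\zeta_0-\zeta^*)^2+2\tau^2 .$$

**Proposition 5 (Demographic expansion).** *Suppose that $d(t)\to\infty$. There are deterministic constants $c>0$ and $t_0$ such that, whatever the beliefs,*
$$l_i(t)\ge c\,\big(d(t)/n\big)^{1-\alpha}\qquad\text{for all } i\text{ and all }t\ge t_0 .$$
*Consequently, every realized input path falls under case 5 of Proposition 1. Under either learning method, each firm's estimate converges to its true parameter in mean square.*

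This gives the conclusions of NNW's Propositions 7 and 14, with the growth condition placed on $d(t)$. Growth of the population $\delta(t)$ alone is not enough: if $n=1$ and $l_0(t)=\delta(t)-1$, then $z_t=0$ and nothing is learned.

## 7 Conclusions

The five limits found by NNW are values of one continuous function of a location and a scale. With the scale that independent shocks generate, divergence of $\sum_t(\log l(t))^2$ suffices for a firm with long memory to learn. It does not suffice for a firm with short memory, although both learn when the available labor tends to infinity. We have not examined NNW's results on the mode of the estimator, or their extension to several inputs.

## Appendix A: Mathematical proofs

### Lemma 1

*Proof.* The positive part is 1-Lipschitz and nondecreasing, and $\mathbb E|\xi|\le1$. Hence
$$|H(v,\varphi)-H(v',\varphi')|\le|v-v'|+|\varphi-\varphi'|,\qquad H(v,\varphi)\ge\varphi\,\mathbb E[\xi^+].$$
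These bounds prove (a) for finite and infinite $\varphi$, respectively.

In (b), the case $\varphi=0$ is immediate. For $\varphi>0$, integrate $(v+\varphi x)f(x)$ over $x>-v/\varphi$, using $xf(x)=-f'(x)$. The inequality holds because $v+\varphi\xi$ has mean $v$ and is negative with positive probability. ∎

### Proposition 1

*Proof.* By Lemma 1, $\mathcal E_t=H(v_t,\varphi_t)\to H(v_\infty,\varphi_\infty)$ whenever the two arguments have limits. By (2), $v_\infty=\zeta^*$ in cases 1, 3 and 5, and $v_\infty=(\zeta_0+\gamma\zeta^*L_2)/(1+\gamma L_2)$ in cases 2 and 4. From $\varphi_t=\gamma\sigma|S_t|/D_t=v_t/r_t$ we read:

| Case | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\varphi_\infty$ | $\zeta^*/L$ (infinite if $L=0$) | $\gamma\sigma\lvert L_1\rvert/(1+\gamma L_2)$ | $0$ | $\infty$ | $0$ |

In case 1, $\sigma|S_t|/Q_t=\varphi_tD_t/(\gamma Q_t)$ also tends to $\varphi_\infty$. Substituting these values into $H$ gives the five stated limits. ∎

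### Proposition 2

*Proof.* By independence, the expression in parentheses in (2) has law $N(v_t,\psi_t^2)$, so $\mathbb E[\zeta_t]=H(v_t,\psi_t)$. Both arguments have finite limits, which are $\zeta^*$ and $0$ when $Q_\infty=\infty$. Lemma 1 gives the limit of the mean.

Taking the positive part cannot increase the distance to $\zeta^*>0$. Therefore
$$\mathbb E[(\zeta_t-\zeta^*)^2]\le(v_t-\zeta^*)^2+\psi_t^2,$$
which tends to zero when $Q_\infty=\infty$. ∎

### Proposition 3

*Proof.* Since $\gamma a_tz_t^2=1-a_t$, the noise term in (3) has mean zero and variance $\tau^2a_t(1-a_t)$, given the past.

*Part 1.* We have $\mathbb E[Y_t]-\zeta^*=a_t(\mathbb E[Y_{t-1}]-\zeta^*)$, so $\mathbb E[Y_t]=V_t$. The sequence $P_t\ge1$ is nondecreasing, so $V_t$ converges. If $z_t\not\to0$, then $P_t\ge D_t\to\infty$ and $V_\infty=\zeta^*$.

*Part 2.* We use only that $z_t$ is determined before date $t$, and that $a_t\le\bar a_t$ for some deterministic $\bar a_t\to0$. Here one may take $\bar a_t=a_t$. Put $b_t=\mathbb E[(\zeta_t-\zeta^*)^2]$. Dropping the positive part in (3) gives
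$$b_t\le\mathbb E\big[a_t^2(\zeta_{t-1}-\zeta^*)^2+\tau^2a_t(1-a_t)\big]\le\bar a_t\,(b_{t-1}+\tau^2).$$
In particular, every $b_t$ is finite. Once $\bar a_t\le1/2$, we have $b_t\le\max(b_{t-1},\tau^2)$, so $\{b_t\}_t$ is bounded. The displayed inequality then gives $b_t\to0$.

*Part 3.* The variable $Y_t$ is Gaussian with mean $V_t\ge0$. Its variance satisfies $u_0=0$ and
$$u_t=a_t^2\,u_{t-1}+(1-a_t^2)\,\frac{\tau^2a_t}{1+a_t}.$$
This is a convex combination. The last fraction is at most $\tau^2$, and it is bounded away from zero because $\{z_t\}_t$ is bounded. Choose $h$ with $z_h\ne0$, so that $u_h>0$. Then there is $\underline u>0$ such that $u_t\in[\underline u,\tau^2]$ for all $t\ge h$.

Since $a_t>0$, induction gives $\zeta_t\ge Y_t$, and hence $\zeta_t\ge Y_t^+$. Thus $\mathbb E[\zeta_t]\ge H(V_t,\sqrt{u_t})$. By Lemma 1 and compactness,
$$\liminf_{t\to\infty}\mathbb E[\zeta_t]\ge\min_{\underline u\le u\le\tau^2}H(V_\infty,\sqrt u)>V_\infty .\qquad∎$$

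### Proposition 4

*Proof.* Let $\mathcal F_t$ be generated by the shocks of all sectors up to date $t$. Then $z_t$ and $D_t$ are $\mathcal F_{t-1}$-measurable. Put
$$N_t=\zeta_0-\zeta^*+\gamma\sum_{h=1}^t z_h\varepsilon_h,\qquad W_t=N_t^2D_t^{-3/2}+2\tau^2D_t^{-1/2}.$$
We have $\mathbb E[N_t^2\mid\mathcal F_{t-1}]=N_{t-1}^2+\tau^2(D_t-D_{t-1})$. Also $D_t\ge D_{t-1}$, and
$$(D_t-D_{t-1})D_t^{-3/2}\le\int_{D_{t-1}}^{D_t}x^{-3/2}\,dx=2D_{t-1}^{-1/2}-2D_t^{-1/2}.$$
Together these give $\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}$. Hence $\mathbb E[W_t]\le W_0=(\zeta_0-\zeta^*)^2+2\tau^2$.

A nonnegative supermartingale converges almost surely to a finite limit (Williams, 1991, Chapter 11), so $\{W_t\}_t$ is almost surely bounded. By (2), $|\zeta_t-\zeta^*|\le|N_t|/D_t$, and therefore $\sqrt{D_t}\,(\zeta_t-\zeta^*)^2\le W_t$. Both claims follow. ∎

### Proposition 5

*Proof.* Put $c=\underline\zeta\,\min_iK_i/\max_iK_i<1$. Choose $t_0$ so that $\lambda_t=c\,(d(t)/n)^{1-\alpha}>1$ for all $t\ge t_0$, and fix such a date. Some sector $j$ has $l_j\ge d(t)/n>1$. All sectors face the same wage, so (1) gives
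$$l_i^{\,1-\alpha\hat\zeta_i}=\frac{K_i\hat\zeta_i}{K_j\hat\zeta_j}\;l_j^{\,1-\alpha\hat\zeta_j}\ge\lambda_t>1 .$$
The exponent on the left lies in $(0,1)$, and so $l_i\ge\lambda_t$.

For each firm, it follows that $z_t\ge\log\lambda_t\to\infty$. Hence $S_t$ and $Q_t$ tend to $+\infty$. So does $Q_t/S_t$, because for every $M$ we eventually have $z_t^2\ge Mz_t$. Thus $r_t\to\infty$, which is case 5.

Finally, $\lambda_t$ is deterministic. Therefore $D_t$ has a deterministic lower bound tending to infinity, and Proposition 4 gives mean-square convergence of (2). Likewise, $a_t$ has a deterministic upper bound tending to zero, and the proof of part 2 of Proposition 3 gives mean-square convergence of (3). ∎
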